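\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{When to Call the Doctor: Exactly Optimal Telehealth Decisions\\
in Large Clinics with Large Backlogs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Markovian clearing model of telehealth proposed by Lu, Lewis and Pender. After triage, a nurse practitioner (NP) treats the patient alone or queues for a general physician (GP). We allow a fraction of the patients to require a GP. Suppose there are many NPs, proportionally many GPs, and many waiting patients per NP. We prove that the optimal action is then given \emph{exactly} by the sign of a closed-form index, apart from two critical loads and near-ties. The result is uniform in the holding costs. It holds in all states near an explicit operating point, and the optimally controlled clinic spends almost all of its time in these states while the backlog stays large. When GPs must be rationed, the index yields a newsvendor threshold on the GP queue, which can leave GPs idle on purpose. If collaboration is also the faster service and the threshold is not tied, one fixed threshold has a relative optimality gap, in the large-backlog limit, that is exponentially small in the number of NPs. In the same limit, the previously proposed heuristics can cost nearly $50\%$ more than the optimum.
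\end{abstract}

\section{Introduction}
Telemedicine lets a nurse practitioner (NP) bring a remote general physician (GP) into a visit. When GPs are scarce, the NP may have to wait with the patient, and cannot serve the waiting room meanwhile. \citet{LLP} model this trade-off as a two-stage clearing system. Their interest is in recovery from a demand surge, when the upstream queue, or \emph{backlog}, is large.

They derive structural results under the assumption that no consultation is mandatory. One case resists their analysis: collaboration is the faster service, but every GP is busy. There they give a sufficient condition for independent care, and examples in which the decision depends on the triage rate. They then propose to approximate the optimal action by the sign of a function that is affine, or nearly so, in the backlog. This works well in their experiments with at most four NPs, but has no guarantee.

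We show that in large clinics an affine function gives the optimal action itself, and we find it. The setting has exponential service times, a fixed ratio of GPs to NPs, and a backlog much larger than the number of NPs. Two critical loads and near-ties are excluded. Theorem~\ref{thm:main} then determines the optimal action in every state near an explicit operating point, with mandatory consultations allowed. Theorem~\ref{thm:turnpike} shows that the optimal policy steers the clinic to these states. The conclusion is finer than fluid or diffusion optimality, since it locates the optimal threshold to the single patient. The proof uses compactness and does not say how large the clinic must be.

Section~\ref{sec:model} gives the model and the main results. Section~\ref{sec:design} derives a fixed-threshold policy and bounds its cost. Section~\ref{sec:num} evaluates the threshold in examples, and Section~\ref{sec:end} concludes. The remaining proofs are in Appendix~\ref{sec:app}.

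\subsection{Managerial insights}
The following statements concern the setting just described.
\begin{itemize}
\item \textbf{Two Numbers Suffice.} Near the operating point, an NP needs to observe only the backlog and the number of patients at the GP station.
\item \textbf{GPs May Be Held in Reserve.} With mandatory consultations, it can be strictly optimal to decline an idle GP even though collaboration is faster and cheaper. Without them this never happens \citep[Theorem 2.1]{LLP}, so ignoring them does lose generality.
\item \textbf{Holding Costs Set the Response to Backlog.} When GPs are rationed, a longer backlog lowers the threshold given by the index if independent care has the higher holding cost. It raises that threshold if collaborative care does.
\end{itemize}

\subsection{Literature review}
Besides \citet{LLP}, the closest work treats the single-stage model \citep{LLPb} and the case of two NPs and one GP \citep{LPL}. No result from those two papers is used here. \citet{AA} study a related model of residents and an attending physician.

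With Poisson arrivals, admission thresholds go back to \citet{Naor} and \citet{Knudsen}. \citet{Borgs} give the threshold in Naor's model in closed form, and \citet{Sanders} treat critically loaded many-server queues. Reserving servers is familiar from call blending \citep{BK} and trunk reservation \citep{HL}. Our newsvendor formula solves a one-dimensional problem of this classical kind. The contribution is to prove that it gives the optimal action in a three-dimensional problem where each decision changes future arrivals to the GPs.

Several tools are borrowed. Fluid value functions for queueing control appear in \citet{Meyn}, and fast fluctuations at a capacity boundary in \citet{HK}. Subtracting a linear function to make the running cost nonnegative is standard in turnpike theory \citep{GM}. Our comparison function adapts the perturbed test functions of \citet{Evans}. \citet{GGY} obtain exponentially small gaps for restless bandits whose fluid fixed point avoids the switching surfaces. Under rationing our fixed point lies on such a surface, and we compare with the true optimum instead of a relaxation.

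\section{Model Description and Main Results}\label{sec:model}
There are $N$ NPs, $C$ GPs and no arrivals. (\citet{LLP} write $C^p$ and $C^G$.) A free NP takes a waiting patient, if there is one, to triage at Station 0. With probability $p\in[0,1)$ the patient then requires collaborative service at Station 2. Otherwise the NP chooses independent service at Station 1 ($a=0$) or collaborative service ($a=1$). Station 2 serves at most $C$ patients at a time, and the NP stays with the patient until departure. Service times at the three stations are exponential with rates $\mu_0,\mu_1,\mu_2$. The holding costs per patient, waiting or in service, are $h_0,h_1,h_2>0$.

In state $(i,j,k,\ell)$, $i$ patients await triage, $j$ are in triage, $k$ are at Station 1 and $\ell$ are at Station 2. We also write the state as $y=(n,k,\ell)$ with $n=i+j$, so that $j=\min\{n,N-k-\ell\}$. Let $e,e_1,e_2$ be the unit vectors, and put $y^1=y-e+e_1$ and $y^2=y-e+e_2$. With $p_0=p$, $p_1=1$ and $s=\mu_2\min\{\ell,C\}$, define
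\begin{align*}
T^af(y)&=p_af(y^2)+(1-p_a)f(y^1),\\
\cG^af(y)&=j\mu_0[T^af(y)-f(y)]+k\mu_1[f(y-e_1)-f(y)]+s[f(y-e_2)-f(y)].
\end{align*}
The minimal expected cost $v$ of emptying the clinic satisfies $v(0)=0$ and
\begin{equation}\label{eq:bellman}
h(y)+\min_a\cG^av(y)=0,\qquad h(y):=h_0n+h_1k+h_2\ell.
\end{equation}
For $j\ge1$ let $D=v(y^1)-v(y^2)$. The unique optimal action is $a=1$ if $D>0$ and $a=0$ if $D<0$.

Throughout, the rates, $p$ and a staffing ratio $\gamma\in(0,1)$ are fixed, and $C=\lceil\gamma N\rceil$. Define the \emph{load}
\[
\rho=\frac{\mu_0}{\mu_0+\mu_1}\cdot\frac{(1-\gamma)\mu_1+\gamma\mu_2}{\gamma\mu_2}.
\]
This is the ratio of triage output to GP capacity when every GP is busy and no NP waits.

\begin{assumption}\label{as:load}
$\rho\ne1$ and $p\rho\ne1$.
\end{assumption}

\subsection{Main results}
Let $S=h_0i/N+h_1+h_2$, which measures the size of marginal costs, and let
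\[
A=\frac{h_1+h_0i/N}{\mu_1}-\frac{h_2+h_0i/N}{\mu_2},\qquad
B=\frac{h_1-h_2}{\mu_1}-\frac{h_2+h_0i/N}{\gamma\mu_2}.
\]
These measure the gain from a consultation when GPs are plentiful and when they are saturated. For $C=\gamma N$ they equal $b+ci$ and $b'+c'i$ in the notation of \citet{LLP}. Direct calculation gives $A>B$ and $A>\gamma B$.

If $p\rho<1<\rho$, let $Z$ be an integer random variable with $\Prob(Z=m)$ proportional to $\rho^m$ for $m\le0$ and to $(p\rho)^m$ for $m>0$. Put
\[
F(m)=\Prob(Z\le-m)=
\begin{cases}
\dfrac{1-p\rho}{1-p}\,\rho^{-m},&m\ge0,\\[2mm]
1-\dfrac{p(\rho-1)}{1-p}\,(p\rho)^{-m},&m<0.
\end{cases}
\]
Set $F\equiv1$ if $\rho<1$, and $F\equiv0$ if $p\rho>1$.

\begin{definition}[Index]
$H^*(i,\ell)=F(\ell+1-C)\,A+\big(1-F(\ell+1-C)\big)\,\gamma B$.
\end{definition}

\begin{definition}[Operating point]
Suppose $A,B\ne0$. Let $\varphi^*=1$ if $B>0$, and $\varphi^*=p$ if $A<0$. If $B<0<A$, let $\varphi^*$ be the point of $[p,1]$ nearest to $1/\rho$. Put
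\[
\frac1\Lambda=\max\Big\{\frac1{\mu_0}+\frac{1-\varphi^*}{\mu_1}+\frac{\varphi^*}{\mu_2},\ \frac{\varphi^*}{\gamma\mu_2}\Big\}.
\]
The operating point $x^*$ has coordinates $x_0^*=\Lambda/\mu_0$, $x_1^*=(1-\varphi^*)\Lambda/\mu_1$ and $x_2^*=1-x_0^*-x_1^*$.
\end{definition}

The vector $x^*$ is the equilibrium split of the NPs over the stations when a fraction $\varphi^*$ of patients see a GP. The sign of $x_2^*-\gamma$ is that of $\varphi^*\rho-1$. We say that GPs are \emph{rationed} if $B<0<A$ and $p\rho<1<\rho$. Under Assumption~\ref{as:load}, this is exactly the case $x_2^*=\gamma$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:load} holds, and let $\varepsilon>0$. There is $\delta>0$, independent of the holding costs, such that the following hold for all decision states with
\[
N\ge1/\delta,\qquad i\ge N/\delta,\qquad \min\{|A|,|B|\}\ge\varepsilon S,\qquad |(j,k,\ell)/N-x^*|\le\delta.
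\]
\begin{enumerate}
\item If $H^*(i,\ell)\ge\varepsilon S$, collaborative care is the unique optimal action. If $H^*(i,\ell)\le-\varepsilon S$, independent care is the unique optimal action.
\item For given $N$, $i$ and costs, $DH^*>0$ for all but at most one value of $\ell$. Among these states the optimal policy is of threshold type in $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
If Statement 1 fails for every $\delta$, the counterexamples contain a limiting sequence, in the sense of Section~\ref{sec:support}, whose states converge to $(0,x^*)$. If GPs are rationed, this contradicts Proposition~\ref{prop:exact}. Otherwise Proposition~\ref{prop:marginal} gives $D\to A$ if $x_2^*<\gamma$, and $D\to B$ if $x_2^*>\gamma$. This limit has the sign of $H^*$. Indeed, $\rho<1$ gives $x_2^*<\gamma$ and $H^*=A$, while $p\rho>1$ gives $x_2^*>\gamma$ and $H^*=\gamma B$. In the remaining case $A$ and $B$ have the same sign.

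For Statement 2, $|H^*|/S$ can be small only if $F(\ell+1-C)$ is bounded away from $0$ and $1$. In that range, consecutive values of $F$ differ by at least a constant depending on $\varepsilon$. Hence for some $\varepsilon'\in(0,\varepsilon]$, at most one $\ell$ has $|H^*|<\varepsilon'S$. Apply Statement 1 with $\varepsilon'$, and note that $H^*$ is nonincreasing in $\ell$.
\end{proof}

\begin{table}[ht]
\centering
\caption{The optimal action under the conditions of Theorem~\ref{thm:main}, Statement 1.}
\begin{tabular}{|c|c|c|c|}\hline
&$A<0$&$B<0<A$&$B>0$\\\hline
$\rho<1$&$a=0$&$a=1$&$a=1$\\
$p\rho<1<\rho$&$a=0$&$a=1$ if and only if \eqref{eq:fractile} holds&$a=1$\\
$p\rho>1$&$a=0$&$a=0$&$a=1$\\\hline
\end{tabular}
\end{table}

The condition $H^*>0$ can be written as the critical-fractile rule
\begin{equation}\label{eq:fractile}
F(\ell+1-C)>\frac{\mu_1}{\mu_2}-\frac{(h_1-h_2)\big((1-\gamma)\mu_1+\gamma\mu_2\big)}{\mu_2\big(h_0i/N+(1-\gamma)h_1+\gamma h_2\big)}.
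\end{equation}
To interpret it, note that under rationing $\ell$ fluctuates quickly around the threshold in use, with offset $Z$. Raising the threshold from $\ell$ to $\ell+1$ keeps one more NP at Station 2. That NP occupies an otherwise idle GP for a fraction $F(\ell+1-C)$ of the time.

The next result shows that Theorem~\ref{thm:main} covers the states that the clinic visits.

\begin{theorem}\label{thm:turnpike}
Suppose Assumption~\ref{as:load} holds, and let $\varepsilon>0$. There is $K$ with the following property. For each $T$, if $N$ and the initial ratio $i/N$ are large enough and initially $\min\{|A|,|B|\}\ge\varepsilon S$, then from any initial $(j,k,\ell)$ an optimal stationary policy satisfies
\[
\E\int_0^T\big|(j(t),k(t),\ell(t))/N-x^*\big|\,dt\le K.
\]
\end{theorem}

\begin{proof}
Argue along limiting sequences and apply Statement 1 of Lemma~\ref{lem:fluid}.
\end{proof}

Thus the expected fraction of $[0,T]$ spent farther than $\delta$ from $x^*$ is at most $K/(\delta T)$.

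\subsection{Supporting results}\label{sec:support}
For $k+\ell<N$ define
\[
u(y)=v(y+e_1)-v(y),\qquad w(y)=v(y+e_2)-v(y),\qquad \Delta=u-w.
\]
Then $D(i,j,k,\ell)=\Delta(n_0,k,\ell)$ with $n_0=i+j-1$. (For Theorem~\ref{thm:turnpike}, take $n_0=i+j$.)

A \emph{limiting sequence} is a sequence of instances with $N\to\infty$ and $n_0/N\to\infty$, with costs scaled so that $S=1$, along which
\[
(h_0n_0/N,h_1,h_2)\to(\bar h_0,\bar h_1,\bar h_2)
\]
and $A,B$ have nonzero limits. We keep the names $A,B$ for the limits. A state with $n\le n_0$ has scaled coordinates $\lambda=(n_0-n)/N$ and $x=(x_0,x_1,x_2)=(j,k,\ell)/N$. We write $z=x_2-\gamma$, and $y_N\to(\lambda,x)$ for convergence of the scaled coordinates.

Let $\theta=1/\mu_1+(1-\gamma)/(\gamma\mu_2)$, so that $A-B=\theta(\bar h_0+\bar h_2)$. Let $d_*$ equal $A$, $0$ or $B$ according as $x_2^*$ is below, equal to or above $\gamma$. Define
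\[
\alpha=\frac{d_*-B}{\theta},\qquad \beta=\frac{A-d_*}{\gamma\theta},\qquad
U_1=\frac{\alpha+\bar h_1-\bar h_2}{\mu_1},\qquad U_2=\frac{\alpha+\beta}{\mu_2}.
\]
Then $\alpha,\beta\ge0$, $\alpha+\gamma\beta=\bar h_0+\bar h_2$ and $U_1-U_2=d_*$. Here $\alpha$ is the price of a waiting NP and $\beta$ is that of an idle GP. Both are positive under rationing.

If GPs are not rationed, let $\Gamma=\{x^*\}$. If they are, then $\mu_0x_0^*=\rho\gamma\mu_2$. In that case take any $\eta\in(0,1)$ such that $p\mu_0x_0<\gamma\mu_2<\mu_0x_0$ whenever $|x_0-x_0^*|\le3\eta$, and let
\[
\Gamma=\{x:\ z=0,\ |x_0-x_0^*|\le2\eta\}.
\]
The following propositions hold along any limiting sequence, under Assumption~\ref{as:load}.

\begin{proposition}\label{prop:marginal}
If $y_N\to(\lambda,x)$ with $x\in\Gamma$, then $u(y_N)\to U_1$ and $w(y_N)\to U_2$.
\end{proposition}

Under rationing $U_1=U_2$, so this leaves the sign of $\Delta$ open. We find the sign first at a distance of order $N$ from $\ell=C$, and then at the scale of one patient.

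\begin{proposition}\label{prop:coarse}
Suppose GPs are rationed and $\zeta>0$ is small enough. If $y_N\to(\lambda,x)$ with $\lambda\le1$, $|x_0-x_0^*|\le\eta$ and $|z|=\zeta$, then $\limsup z\Delta(y_N)<0$.
\end{proposition}

\begin{proposition}\label{prop:exact}
Suppose GPs are rationed, $y_N=(n_0,k_0,\ell_0)\to(0,x^*)$, and $|H^*(i,\ell_0)|\ge\varepsilon>0$. Then $\Delta(y_N)H^*(i,\ell_0)>0$ for all large $N$.
\end{proposition}

\section{Heuristic Design and Performance}\label{sec:design}
In this section the holding costs are fixed, $\mu_1<\mu_2$ and $p\rho<1<\rho$. For large $i/N$ the GPs are rationed, and the right side of \eqref{eq:fractile} tends to $\mu_1/\mu_2$. This suggests a policy that ignores the backlog.

\begin{definition}
For an integer $m$, policy $\pi_m$ collaborates if and only if $\ell<C+m$. Let
\[
m^*=\max\{m:F(m)>\mu_1/\mu_2\},\qquad J(m)=\mu_1\E(m+Z)^++(\mu_2-\mu_1)\E(m+Z)^-.
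\]
\end{definition}

Here $t^\pm=\max\{\pm t,0\}$. For $p=0$, $m^*$ is the largest integer below $\log(\mu_2/\mu_1)/\log\rho$. Write $v^\pi$ for the expected cost of policy $\pi$. The limits below hold for any initial $(j,k,\ell)$.

\begin{theorem}\label{thm:cost}
Suppose $\mu_1<\mu_2$ and $p\rho<1<\rho$.
\begin{enumerate}
\item For each $m$, with $o(1)\to0$ as $N\to\infty$,
\[
\lim_{i\to\infty}\frac{v^{\pi_m}}{i^2}=\frac{h_0(\mu_0+\mu_1)}{2\mu_0\big[(N-C)\mu_1+C\mu_2-J(m)+o(1)\big]}.
\]
\item If $F(m)\ne\mu_1/\mu_2$ for all $m$, there is $c>0$ such that for all large $N$,
\[
\limsup_{i\to\infty}\ v^{\pi_{m^*}}/v\le1+e^{-cN}.
\]
\end{enumerate}
\end{theorem}

We have $J(m)-J(m-1)=\mu_1-\mu_2F(m)$. So in Statement 2, every other fixed $m$ has a relative gap of order $1/N$. For the earlier heuristics, the gap need not vanish at all.

\begin{proposition}\label{prop:old}
Suppose $p=0$, $h_1/\mu_1>h_2/\mu_2$, $\gamma\mu_2>2\mu_1$ and $\rho>1$. If $\pi$ is either heuristic $\pi'$ or $\pi'_{\rm Lin}$ of \citet{LLP}, then
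$\liminf_{N\to\infty}\liminf_{i\to\infty}v^\pi/v\ge\rho$.
\end{proposition}

These conditions allow $\rho$ arbitrarily close to $3/2$: take $\gamma$ small, $\gamma\mu_2$ just above $2\mu_1$, and $\mu_0$ large.

\section{Numerical Illustration}\label{sec:num}
Table~\ref{tab:num} evaluates the formula for $m^*$. Faster triage lowers the threshold, because an idle GP is then refilled sooner. The entry $-2$ means that an NP declines an optional consultation unless at least three GPs are idle. In general $m^*<0$ when $(1-p\rho)/(1-p)<\mu_1/\mu_2$.

\begin{table}[ht]
\centering
\caption{The threshold $m^*$ for $\gamma=1/4$, $\mu_1=4$ and $\mu_2=8$.}\label{tab:num}
\begin{tabular}{|c|c|c|c|}\hline
&$\mu_0=4$ ($\rho=5/4$)&$\mu_0=8$ ($\rho=5/3$)&$\mu_0=36$ ($\rho=9/4$)\\\hline
$p=0$&$3$&$1$&$0$\\
$p=1/2$&$1$&$-2$&not rationed ($p\rho>1$)\\\hline
\end{tabular}
\end{table}

For $\gamma=1/2$ and $(\mu_0,\mu_1,\mu_2)=(20,1,5)$, Proposition~\ref{prop:old} gives a ratio of at least $8/7$. These rates and clinic sizes lie outside the grid tested by \citet{LLP}, so there is no conflict with their experiments.

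\section{Conclusion}\label{sec:end}
In a large clinic with a large backlog, away from critical loads and ties, the optimal decision near the operating point is the sign of an explicit affine function of the backlog. The critical loads, the final stage in which $i=O(N)$, and an explicit bound on the required clinic size remain open.

\appendix
\section{Appendix}\label{sec:app}
The letters $K$ and $c$ denote positive constants that do not depend on $N$ and may change from line to line. Put $q=1-p$. It suffices to prove each supporting result along a subsequence of an arbitrary limiting sequence, so we pass to subsequences freely.

\subsection{Preliminaries for supporting results}
On the states with $k+\ell<N$, let $\cL^a$ be $\cG^a$ with $j$ replaced by $\min\{n,N-1-k-\ell\}$. This is the generator for a clinic with one NP fewer. Let $\cM f=\min_a\cL^af$, $v_0=v$, $v_1=v(\cdot+e_1)$ and $v_2=v(\cdot+e_2)$. For $\iota=0,1,2$, let $a_\iota(y)$ attain the minimum in $\cM v_\iota(y)$. Then
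\begin{equation}\label{eq:sandwich}
\cL^{a_\iota}(v_\iota-v_{\iota'})\le\cM v_\iota-\cM v_{\iota'}\le\cL^{a_{\iota'}}(v_\iota-v_{\iota'}).
\end{equation}
For $n+k+\ell\ge N$, put $\sigma=\mu_0(v-\min_aT^av)$. Equation \eqref{eq:bellman} at $y$, $y+e_1$ and $y+e_2$ then reads
\begin{equation}\label{eq:three}
\cM v_0=\sigma-h,\qquad \cM v_1=\mu_1u-h_1-h,\qquad \cM v_2=\mu_2\I\{\ell<C\}w-h_2-h.
\end{equation}
Since $v_1(y^2)=v_2(y^1)$, subtracting the last two equations gives
\begin{equation}\label{eq:Delta}
\cN\Delta=\cM v_1-\cM v_2=-\psi,\qquad \psi:=h_1-h_2-\mu_1u+\mu_2\I\{\ell<C\}w,
\end{equation}
where
\begin{align*}
\cN f(y)={}&(j-1)\mu_0\big[pf(y^2)+q\big(f^+(y^2)-f^-(y^1)\big)-f(y)\big]\\
&+k\mu_1[f(y-e_1)-f(y)]+s[f(y-e_2)-f(y)].
\end{align*}

\begin{lemma}\label{lem:lip}
Along a limiting sequence, $|v(y+e)-v(y)|$, $|u(y)|$ and $|w(y)|$ are at most $K$ for $n\le n_0$.
\end{lemma}

\begin{proof}
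First suppose $n+k+\ell<N$, so that an added patient has an NP. Mark that patient and give it the lowest preemptive priority at Station 2. This does not change the dynamics of the counts, and the other patients evolve as a system started at $y$. A policy for the larger system induces a randomized policy for the smaller one, so all three differences are nonnegative. Conversely, treat the unmarked patients optimally. While the marked patient waits for a GP, they depart at rate at least $C\mu_2$. Its expected cost is therefore at most $h_0/\mu_0+h_1/\mu_1+h_2(1+N/C)/\mu_2\le K$.

Now suppose $n+k+\ell\ge N$. The systems started at $y$ and $y+e$ have the same rates. Run them with the same decisions, optimal for either one, until the smaller has fewer than $N$ patients. This takes at most $2n+N$ transitions, each at rate at least $C\min\{\mu_0,\mu_1,\mu_2\}$. Hence $|v(y+e)-v(y)|\le Kh_0n_0/N+K\le K$. It follows that
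\[
\sigma=-\mu_0\xi+O(1),\qquad \xi:=pw+q\min\{u,w\}.
\]

Let $\underline u,\overline u,\underline w,\overline w$ be the extreme values over $n\le n_0$. An extreme value attained with $n+k+\ell<N$ is already bounded. Otherwise \eqref{eq:sandwich} and \eqref{eq:three} give the following, in order.
\begin{enumerate}
\item At a minimum of $w$, $\mu_2\I\{\ell<C\}\underline w+\mu_0\xi\ge-K$ and $\xi\le\underline w$. Thus $\underline w\ge-K$.
\item At a maximum of $u$, $\mu_1\overline u+\mu_0\xi\le K$ and $\xi\ge\min\{\overline u,\underline w\}$. Thus $\overline u\le K$.
\item At a maximum of $w$, $\mu_2\I\{\ell<C\}\overline w+\mu_0\xi\le K$. If $\overline w>\overline u^+$, this gives $p\overline w+q\underline u\le K$. The same bound is immediate when $\overline w\le K$.
\item At a minimum of $u$, $\mu_1\underline u+\mu_0\xi\ge-K$ and $\xi\le p\overline w+q\underline u\le K$. Thus $\underline u\ge-K$.
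\end{enumerate}
Hence $p\overline w\le K$, and $|\xi|\le K$ everywhere. If $\overline w$ is attained with $\ell<C$, item 3 bounds it. If it is attained at $y$ with $\ell\ge C$, then \eqref{eq:bellman} at $y+e_2$ expresses $C\mu_2\overline w$ as a sum of terms of order $N$.
\end{proof}

\paragraph{Fluid limits.}
Let $Y^\iota$ be the chain with generator $\cL^{a_\iota}$. We call $Y^0,Y^1,Y^2$ and the optimally controlled clinic the \emph{reference chains}. Under any policy, the scaled chains have jumps of order $1/N$ and rates of order $N$. They are therefore tight, and their martingale parts vanish. Every limit is a Lipschitz path, possibly random, with
\begin{equation}\label{eq:fluid}
\dot\lambda=\mu_0x_0,\qquad \dot x_1=(1-\varphi)\mu_0x_0-\mu_1x_1,\qquad \dot x_2=\varphi\mu_0x_0-\mu_2\min\{x_2,\gamma\}
\end{equation}
almost everywhere, and $x_0+x_1+x_2=1$. Here $\varphi(t)\in[p,1]$ is the derivative of the limit of $\int_0^tp_a$. The scaled numbers of assignments to each station converge to the corresponding integrals. For a deterministic control $\varphi(\cdot)$, the solution of \eqref{eq:fluid} is unique and is the limit under randomized routing. The pair $(x^*,\varphi^*)$ is an equilibrium. Under rationing, \eqref{eq:fluid} gives
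\begin{equation}\label{eq:x0}
\dot x_0=(\mu_0+\mu_1)(x_0^*-x_0)-\mu_1z^+-(\mu_2-\mu_1)z^-.
\end{equation}

Put $\sigma_*=\alpha-\bar h_2$. By the definitions of $\alpha,\beta,U_1,U_2$, uniformly for bounded $\lambda$,
\begin{equation}\label{eq:prices}
h(y)-k\mu_1U_1-sU_2-j\sigma_*=N(\alpha z^++\beta z^-)+o(N).
\end{equation}
Let $U_0=\varphi^*U_2+(1-\varphi^*)U_1+\sigma_*/\mu_0$ and $\Phi(y)=U_0n+U_1k+U_2\ell$. Then
\begin{equation}\label{eq:R}
h+\cG^a\Phi=NR(x,p_a)+o(N),\qquad R(x,\varphi):=\alpha z^++\beta z^-+\mu_0x_0(\varphi^*-\varphi)d_*,
\end{equation}
and the same holds with $\cL^a$. Note that $\varphi^*=1$ when $d_*>0$, and $\varphi^*=p$ when $d_*<0$. Hence $R\ge0$. Also $R(x^*,\varphi^*)=0$.

\begin{lemma}\label{lem:fluid}
Along a subsequence, every fluid limit of a reference chain has the following properties.
\begin{enumerate}
\item $\E\int_0^\infty|x(t)-x^*|\,dt\le K$. The constant depends on the costs only through a lower bound on $\min\{|A|,|B|\}$.
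\item If GPs are rationed, $|x_0(0)-x_0^*|\le2\eta$ and $|z(0)|$ is small enough, then $\E\int_0^\infty|z|\,dt\le Kz(0)^2$.
\item If $x(0)\in\Gamma$, then almost surely $x(t)\in\Gamma$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that every solution of \eqref{eq:fluid} satisfies
\begin{equation}\label{eq:diss}
\int_0^T|x-x^*|\,dt\le K|x(0)-x^*|+K\int_0^TR\,dt.
\end{equation}
Under rationing, $|z|\le KR$ and this follows from \eqref{eq:x0}. Otherwise $d_*\ne0$. With $d_1=|x_1-x_1^*|$ and $d_2=|x_2-x_2^*|$, we have
\[
\dot d_1\le-\mu_1d_1+\mu_0(1-\varphi^*)(d_2-d_1)+R/|d_*|,\qquad \dot d_2\le\nu(d_1-d_2)+R/|d_*|.
\]
Here $\nu=\mu_0\varphi^*$ if $\varphi^*>0$. If $\varphi^*=0$, then $x_2^*=0$ and we take $\nu=\gamma\mu_2$. Add $(\mu_0(1-\varphi^*)+\mu_1/2)/\nu$ times the second inequality to the first. The right side becomes $-\mu_1(d_1+d_2)/2+KR$, and integration gives \eqref{eq:diss}.

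By Lemma~\ref{lem:lip}, the functions $(v-\Phi)/N$, less suitable constants, converge locally uniformly along a subsequence to a Lipschitz function $W(\lambda,x)$. Since $h+\cG^av\ge0$, Dynkin's formula and \eqref{eq:R} give, for each deterministic control,
\begin{equation}\label{eq:sub}
W(\lambda(0),x(0))\le\int_0^TR\,dt+W(\lambda(T),x(T)).
\end{equation}
By \eqref{eq:three} and Lemma~\ref{lem:lip}, $h+\cL^{a_\iota}v_\iota=O(1)$ and $v_\iota-v=O(1)$. Together with \eqref{eq:bellman}, this shows that each fluid limit of a reference chain satisfies
\begin{equation}\label{eq:opt}
W(\lambda(0),x(0))=\E\int_0^TR\,dt+\E W(\lambda(T),x(T)).
\end{equation}
In both uses of Dynkin's formula we stop if $\lambda$ exceeds $\lambda(0)+\mu_0T+1$, which has vanishing probability.

Let $\omega(\lambda)=W(\lambda,x^*)$. Applying \eqref{eq:sub} to the equilibrium shows that $\omega$ is nondecreasing. Since $|W-\omega|\le K$, equation \eqref{eq:opt} gives $\E\int_0^\infty R\,dt\le K$. With \eqref{eq:diss} this proves Statement 1.

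As the paths are Lipschitz, it follows that $x(t)\to x^*$ and $\lambda(t)\to\infty$ almost surely. Letting $T\to\infty$ in \eqref{eq:opt} yields
\[
W(\lambda(0),x(0))=\E\int_0^\infty R\,dt+\omega(\infty).
\]
In particular $\omega(\lambda)\ge\omega(\infty)$, so $\omega$ is constant. We may take $\omega=0$.

For Statement 2, use $\varphi=p$ if $z(0)>0$ and $\varphi=1$ if $z(0)<0$. By the choice of $\eta$, $|z|$ falls at rate at least $c$, and reaches $0$ while $|x_0-x_0^*|\le3\eta$. Afterwards use $\varphi=\gamma\mu_2/(\mu_0x_0)\in(p,1)$. This keeps $z=0$, and $x\to x^*$ by \eqref{eq:x0}. Thus \eqref{eq:sub} gives $W\le Kz(0)^2$, which proves Statement 2.

Finally, $W=0$ on $[0,\infty)\times\Gamma$, so limits started there have $R=0$ almost everywhere. Statement 3 follows from \eqref{eq:x0} under rationing, and from \eqref{eq:diss} otherwise.
\end{proof}

\subsection{Proofs of supporting results}
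\begin{proof}[Proof of Proposition~\ref{prop:marginal}]
\textbf{Step 1: under rationing, $\Delta(y_N)\to0$.} By the definition of $a_2$, we have $\Delta^+(y^2)=a_2\Delta(y^2)$. Replace $-\Delta^-(y^1)$ by $0$ in \eqref{eq:Delta}. The result is the generator of $Y^2$, killed at the first assignment to Station 1, applied to $\Delta$. It is at least $-\psi\ge-K$. Therefore
\[
\Delta(y_N)\le Kt+K\,\Prob(Y^2\text{ assigns no patient to Station 1 in }[0,t]).
\]
By Lemma~\ref{lem:fluid} the fluid limit stays in $\Gamma$, so $\varphi=\gamma\mu_2/(\mu_0x_0)\in(p,1)$. The probability thus tends to $0$. Letting $t\downarrow0$ gives $\limsup\Delta(y_N)\le0$.

Similarly, $-\Delta^-(y^1)=(1-a_1)\Delta(y^1)$. Replacing $\Delta^+(y^2)$ by $0$ gives the generator of $Y^1$ killed at the first optional consultation. Since $\varphi>p$, the same argument gives $\liminf\Delta(y_N)\ge0$.

\textbf{Step 2: equations for the errors.} Put $\tilde u=u-U_1$ and $\tilde w=w-U_2$. Equation \eqref{eq:bellman} says that $j\sigma=h-k\mu_1u(y-e_1)-sw(y-e_2)$. Combine this with \eqref{eq:three} and \eqref{eq:prices}. Along states converging to $[0,\infty)\times\Gamma$,
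\begin{align}
\cM v_1-\cM v_0&=\mu_1\tilde u+\frac{k\mu_1}{j}\tilde u(y-e_1)+\frac sj\tilde w(y-e_2)+o(1),\label{eq:u}\\
\cM v_2-\cM v_0&=\mu_2\I\{\ell<C\}\tilde w+\frac{k\mu_1}{j}\tilde u(y-e_1)+\frac sj\tilde w(y-e_2)+\psi_*(\ell-C)+o(1),\label{eq:w}
\end{align}
where $\psi_*(r):=\beta\I\{r<0\}-\alpha\I\{r\ge0\}$.

Subtracting $(k\mu_1/j)f(y-e_1)$ from $\cL^af$ amounts to killing the chain with probability $1/j$ at each departure from Station 1. Subtracting $(s/j)f(y-e_2)$ does the same at Station 2. Subtracting $\mu f(y)$ kills at rate $\mu$. Suppose $|f|\le K$. Suppose also that, near $[0,\lambda+\mu_0T]\times\Gamma$, a reference chain is killed at rate at least $\nu>0$, and its killed generator applied to $f$ is at least $-b$, with $b\ge0$. Dynkin's formula and Statement 3 of Lemma~\ref{lem:fluid} then give
\begin{equation}\label{eq:kill}
\limsup f(y_N)\le b/\nu+Ke^{-\nu T}.
\end{equation}

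\textbf{Step 3: the errors vanish.} Let $E_1$ and $E_2$ be the suprema of $\limsup|\tilde u(y_N)|$ and $\limsup|\tilde w(y_N)|$ over all sequences converging to points of $[0,\infty)\times\Gamma$. They are finite by Lemma~\ref{lem:lip}. By \eqref{eq:sandwich}, we can apply \eqref{eq:kill} to $\tilde u$ and $\tilde w$ along $Y^0$, to $-\tilde u$ along $Y^1$, and to $-\tilde w$ along $Y^2$. Each time we shrink the neighborhood and then let $T\to\infty$.

Under rationing, Step 1 lets us replace $\tilde w$ by $\tilde u$ in \eqref{eq:u}. All three terms are then killing terms, so $E_1=0$. Step 1 gives $E_2=0$.

Otherwise $\psi_*=0$ near $x^*$, while $k\mu_1/j\to\mu_0(1-\varphi^*)$ and $s/j\to\mu_0\varphi^*$. Equations \eqref{eq:u} and \eqref{eq:w} give
\[
\big(\mu_1+\mu_0(1-\varphi^*)\big)E_1\le\mu_0\varphi^*E_2,\qquad
\big(\mu_2\I\{x_2^*<\gamma\}+\mu_0\varphi^*\big)E_2\le\mu_0(1-\varphi^*)E_1.
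\]
The second killing rate is positive, because $\varphi^*=0$ forces $x_2^*=0$. Adding the inequalities gives $E_1=0$, and then $E_2=0$.
\end{proof}

Under rationing, compactness gives the following uniform version. For all $b,L>0$ there is $\zeta_0>0$ such that, for large $N$,
\begin{equation}\label{eq:tube}
|\Delta|\le b\ \text{ and }\ |\psi-\psi_*(\ell-C)|\le b\quad\text{on }\{\lambda\le L,\ |x_0-x_0^*|\le2\eta,\ |z|\le2\zeta_0\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
Apply \eqref{eq:tube} with $b=\min\{\alpha,\beta\}/4$ and $L=2+\mu_0$, and call the resulting set the tube. Shrink $\zeta_0$ so that, by \eqref{eq:x0}, the bound $|x_0-x_0^*|\le\eta$ persists while $|z|\le\zeta_0$. Take $\zeta<\zeta_0$. A fluid path that reaches $|z|=\zeta_0$ has $\int|z|\,dt\ge c\zeta_0^2$. By Statement 2 of Lemma~\ref{lem:fluid}, a reference chain started at $y_N$ therefore leaves the tube by time $1$ with probability at most $K\zeta^2+o(1)$. Here $K$ does not depend on $\zeta$.

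Suppose $z=\zeta$. Run $Y^2$ until it reaches $\ell=C$, leaves the tube, or reaches time $1$, and call this time $\tau$. Before $\tau$, \eqref{eq:sandwich} and \eqref{eq:Delta} give $\cL^{a_2}\Delta\ge-\psi\ge3b$. Hence
\[
\Delta(y_N)\le\E[\Delta(Y^2_\tau)-3b\tau].
\]
If the chain is still in the tube at $\tau=1$, the bracket is at most $-2b$. If it stops in the tube at $\ell=C$, then $\Delta(Y^2_\tau)=o(1)$ by Proposition~\ref{prop:marginal}. In that case also $\tau\ge\zeta/\mu_2$, outside an event of vanishing probability, because $\dot z\ge-\gamma\mu_2$. If it leaves the tube, the bracket is at most $K$. Thus $\limsup\Delta(y_N)\le-c\zeta+K\zeta^2$, which is negative for small $\zeta$.

For $z=-\zeta$, repeat the argument with $Y^1$, using $\cL^{a_1}\Delta\le-\psi\le-3b$ and $\dot z\le\mu_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Write $r=\ell-C$ and $j_0=N-k_0-\ell_0$. Uniformly in $\ell$,
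\[
\E\psi_*(r+Z)=\beta F(r+1)-\alpha\big(1-F(r+1)\big)=\frac{H^*(i,\ell)}{\gamma\theta}+o(1).
\]
The left side is nonincreasing in $r$, with limits $\beta$ and $-\alpha$.

\textbf{Case 1: $H^*\le-\varepsilon$.} Let $r_*$ be the least integer with $\E\psi_*(r_*+Z)<0$. Then $\ell_0-C\ge r_*$ for large $N$. We construct a function that lies strictly above $\Delta$ and is nonpositive at $y_N$.

\emph{A one-dimensional profile.} Let $\varpi$ be the law of $r_*+Z$. It satisfies $\varpi(r+1)=\rho_r\varpi(r)$, where $\rho_r=\rho$ for $r<r_*$ and $\rho_r=p\rho$ for $r\ge r_*$. Choose $I=(-\infty,M]$, with $M>|r_*|$ so large that
\[
\bar\psi:=\E[\psi_*(r_*+Z)\mid r_*+Z\in I]<0.
\]
Define
\[
\vartheta(r)=(\bar\psi-\psi_*(r))\I\{r\in I\},\qquad g(r)=\sum_{t\ge r}\rho_r\cdots\rho_{t-1}\,\vartheta(t).
\]
Since $\sum\varpi\vartheta=0$, we also have $\varpi(r)g(r)=-\sum_{t<r}\varpi(t)\vartheta(t)$. As $p\rho<1<\rho$, these two expressions show that $g$ is bounded. They also show that $g\ge0$, because $\vartheta\ge0$ on $r\ge0$ and $\vartheta\le0$ on $r<0$. (If $p=0$, then $r_*\ge-1$, so $\varpi(r)>0$ for all $r<0$.) Finally $g=0$ for $r>M$.

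Define $f$ by $f(r_*)=0$ and $f(r-1)-f(r)=g(r)$. Then $f$ is nonincreasing and bounded below, and
\begin{equation}\label{eq:cell}
\rho_r[f(r+1)-f(r)]+f(r-1)-f(r)+\psi_*(r)=\vartheta(r)+\psi_*(r)\le\bar\psi.
\end{equation}

\emph{The comparison function.} On the box
\[
\Omega=\{0\le n_0-n\le N,\ |j-j_0|\le\eta N,\ |r|\le\zeta N\}
\]
and the states one transition outside it, put
\[
Q(y)=\frac{f(r)}{C\mu_2}+\frac{\big((r_*-r)^+\big)^2}{N^{3/2}}+\chi(y),\qquad
\chi(y)=\kappa\Big(\frac{n_0-n}{N}+\frac{(j-j_0)^2}{N^2}\Big),
\]
where $\kappa>0$. Note that $\chi(y^1)=\chi(y^2)\ge0$, so $Q(y^2)\le Q(y^1)$. Hence $Q^+(y^2)-Q^-(y^1)\le Q(y^1)$. If $r<r_*$, then $Q(y^2)\ge0$, and the same expression is at most $Q(y^2)$. Therefore $\cN Q\le\cL^aQ$ with $a=\I\{r<r_*\}$.

We apply $\cL^a$ to the three terms of $Q$ on $\Omega$. The first gives $\vartheta(r)+O(\eta+\zeta)+o(1)$, because $g$ is bounded and $\mu_0x_0^*=\rho\gamma\mu_2$. The second gives at most $KN^{-1/2}$, because $r$ drifts upward when $r<r_*$. The third gives $O(\kappa)$. Choose $\eta$ and $\kappa$ small, and then $\zeta$ small. By \eqref{eq:tube} and \eqref{eq:cell}, for large $N$,
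\begin{equation}\label{eq:strict}
\cN Q<-\psi=\cN\Delta\quad\text{on }\Omega.
\end{equation}
We also take $\zeta$ so small that Proposition~\ref{prop:coarse} applies, and that \eqref{eq:tube} gives $|\Delta|\le\kappa\eta^2/2$ wherever $Q$ is defined.

\emph{The boundary.} For large $N$, $Q\ge\Delta$ one transition outside $\Omega$:
\begin{itemize}
\item If $n_0-n>N$ or $|j-j_0|>\eta N$, then $Q\ge\kappa\eta^2-K/N$.
\item If $r>\zeta N$, then $Q\ge-K/N$, while $\Delta\le-c$ by Proposition~\ref{prop:coarse} and compactness.
\item If $r<-\zeta N$, then $Q\ge c\sqrt N$.
\end{itemize}
Every transition lowers $2n+k+\ell$. Moreover, $\cN Q(y)$ is nondecreasing in the values of $Q$ at the successors of $y$, and strictly decreasing in $Q(y)$. Induction on $2n+k+\ell$ and \eqref{eq:strict} thus give $\Delta<Q$ on $\Omega$. In particular $\Delta(y_N)<Q(y_N)\le0$.

\textbf{Case 2: $H^*\ge\varepsilon$.} Let $r_*$ be the largest integer with $\E\psi_*(r_*+Z)>0$, so that $\ell_0-C\le r_*$. Take $I=[-M,\infty)$, with $M>|r_*|$ so large that $\bar\psi>0$. The same construction gives $g=0$ for $r\le-M$. So $f$ is nonincreasing and bounded above, and the inequality in \eqref{eq:cell} is reversed. Put
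\[
Q(y)=\frac{f(r)}{C\mu_2}-\frac{\big((r-r_*)^+\big)^2}{N^{3/2}}-\chi(y).
\]
Again $Q(y^2)\le Q(y^1)$, so $Q^+(y^2)-Q^-(y^1)\ge Q(y^2)$. If $r\ge r_*$, then $Q(y^1)\le0$, and that expression is at least $Q(y^1)$. Thus $\cN Q\ge\cL^aQ$ with $a=\I\{r<r_*\}$. Under this action $r$ drifts downward when $r\ge r_*$, so \eqref{eq:strict} is reversed. The boundary inequalities are reversed too, with Proposition~\ref{prop:coarse} now used at $r<-\zeta N$. Hence $\Delta(y_N)>Q(y_N)\ge0$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:design}}
\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Run $\pi_m$ with an infinite backlog. Then $(k,\ell)$ is a finite chain that can reach $(0,0)$ from every state. Let $\Pi$ be its stationary law, and let $x^*$ be the operating point under rationing.

\textbf{Step 1: fluid paths converge uniformly to $x^*$.} They have $\varphi=1$ when $z<0$ and $\varphi=p$ when $z>0$. As $\mu_2>\mu_1$, \eqref{eq:x0} gives $\dot x_0\le(\mu_0+\mu_1)(x_0^*-x_0)$. So after a bounded time $p\mu_0x_0\le\gamma\mu_2-c$, and after a further bounded time $z\le0$ forever. Fix $\bar x\in(\gamma\mu_2/\mu_0,x_0^*)$ and let $V=(\bar x-x_0)^++z^-$. From then on, almost everywhere on $\{V>0\}$,
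\[
\dot V=\begin{cases}
-\mu_1x_1\le-\mu_1(1-\bar x-\gamma),&z<0,\ x_0<\bar x,\\
\mu_2x_2-\mu_0x_0\le\gamma\mu_2-\mu_0\bar x,&z<0,\ x_0\ge\bar x,\\
-(\mu_0+\mu_1)(x_0^*-x_0),&z=0,\ x_0<\bar x.
\end{cases}
\]
Each case is at most $-c$. So $z=0$ after a bounded time, and \eqref{eq:x0} gives the claim.

\textbf{Step 2: concentration.} Let $\Omega=\{|j-Nx_0^*|\le\eta N,\ |\ell-C-m|\le\zeta N\}$, with $\eta$ and $\zeta/\eta$ small. Let $\Omega'$ be the box of half the size. By Step 1, for large $N$ the chain enters $\Omega'$ within a fixed time with probability at least $1/2$, from any state. So the mean time to reach $\Omega'$ is at most $K$.

In $\Omega$, $|\ell-C-m|$ has drift at most $-cN$ when it is nonzero. So does $|j-Nx_0^*|$ when it exceeds $\eta N/2$. Jumps have size at most one and rates are $O(N)$. Hence, for small $b>0$, the function
\[
e^{b(|j-Nx_0^*|-\eta N)}+e^{b(|\ell-C-m|-\zeta N)}
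\]
has drift at most $e^{-cN}$ in $\Omega$. It is at most $e^{-cN}$ on $\Omega'$ and at least $1$ outside $\Omega$. The mean time to leave $\Omega$ from $\Omega'$ is thus at least $e^{cN}/2$. Comparing the two mean times gives $\Pi(\Omega^c)\le Ke^{-cN}$.

\textbf{Step 3: Statement 1.} Flow balance gives
\[
\mu_2\min\{l+1,C\}\,\Pi(\ell=l+1)=p_a\mu_0\,\E_\Pi[j;\ell=l],\qquad a=\I\{l<C+m\}.
\]
Step 2 holds for arbitrarily small $\eta$. So $\ell-C-m$ has uniformly geometric tails, up to exponentially small errors, and it converges to $Z$ in law and in first absolute moment. The mean drift of $j$ under $\Pi$ is zero, so
\[
(\mu_0+\mu_1)\E_\Pi j=(N-C)\mu_1+C\mu_2-J(m)+o(1).
\]
For fixed $N$, the $t$-th triage completion has mean time $t/(\mu_0\E_\Pi j)+O(1)$. Downstream costs are $O(i)$. Summing over $t$ gives $v^{\pi_m}=h_0i^2/(2\mu_0\E_\Pi j)+O(i)$, as required.

\textbf{Step 4: Statement 2.} As $i/N\to\infty$, we have $A/S\to1/\mu_1-1/\mu_2$ and $\gamma B/S\to-1/\mu_2$. Thus $H^*/S\to F(\ell+1-C)/\mu_1-1/\mu_2$ uniformly in $\ell$, and this limit is bounded away from $0$. Take $\Omega$ small and $N$ large. By Theorem~\ref{thm:main}, $\pi=\pi_{m^*}$ takes the optimal action throughout $\Omega$ whenever the backlog exceeds $KN$. Now
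\[
v^\pi-v=\E\int_0^\infty(h+\cG^\pi v)\,dt,
\]
and the integrand vanishes in those states. By Lemma~\ref{lem:lip} it is always at most $Kh_0i$, where $i$ is the large initial backlog. For fixed $N$, the expected time spent in the other states before the clinic empties is at most $K\Pi(\Omega^c)i/N+O(1)$. Hence $v^\pi-v\le Ke^{-cN}h_0i^2/N+O(i)$. The triage rate never exceeds $N\mu_0$, so $v\ge h_0i^2/(2N\mu_0)$. The claim follows after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Under these conditions and for large $N$, Definitions 3.1--3.3 of \citet{LLP} reduce to the following. Both heuristics collaborate when $\ell<C$. When $\ell\ge C$, they collaborate if and only if a function of the form $\tilde c\,i+O(1)$ is positive, where
\[
\tilde c=h_0\,\frac{(k\mu_1+C\mu_2)(C\mu_2/\mu_1-\ell-1)-Nj\mu_0}{NC\mu_2\,(j\mu_0+k\mu_1+C\mu_2)}.
\]
Put $b=\gamma\mu_2/\mu_1-1>1$, and recall that $\ell+1\le N$. Above some backlog depending on $N$, independent care is chosen only if $j\mu_0\ge b(k\mu_1+C\mu_2)$.

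Consider a fluid limit of any policy with this property, and let
\[
V=\max\{\mu_0x_0/b,\ \mu_1x_1+\gamma\mu_2\}-\gamma\mu_2.
\]
Where the first term attains the maximum, $\dot x_0\le-(b-1)\gamma\mu_2$, so $\dot V\le-c$ almost everywhere. Elsewhere $\varphi=1$ and $\dot V=-\mu_1V$. So $x_1\to0$, uniformly over initial states and such policies.

Fix $\varepsilon>0$ and take $N$ large. With an infinite backlog it follows that $\mu_1\E k(t)\le\varepsilon N$ after a bounded time. The expected backlog at time $t$ is therefore at least $i-(C\mu_2+\varepsilon N)t-O(1)$, where the last term depends on $N$ but not on $i$ or $t$. Integrating gives
\[
\liminf_{i\to\infty}\frac{v^\pi}{i^2}\ge\frac{h_0}{2(C\mu_2+\varepsilon N)}.
\]
Statement 1 of Theorem~\ref{thm:cost} gives $\limsup_{i\to\infty}v/i^2\le(1+o(1))h_0/(2\rho C\mu_2)$. Let $N\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

\end{document}
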